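# A necessary and sufficient condition for sensitive and Blackwell optimality in quasi-compact Markovian decision problems on a general state space

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The average costs of a strategy ignore any finite number of periods, so finer criteria are needed. A strategy is sensitive optimal if it is average optimal and has the smallest bias among such strategies. Blackwell optimality, which compares discounted costs for all discount factors near one, is stronger still. For finitely many states and actions these criteria go back to Blackwell [2] and Veinott [11].

Wijngaard [12, theorem 5] proved that a sensitive optimal strategy exists on a general state space. His costs are bounded, his transition operators are quasi-compact, and strategies can be pasted together. He further requires that the strategies form a compact space on which transitions and costs are continuous in norm, that the number of ergodic sets is bounded, and that the set $A_n$ of strategies with $n$ ergodic sets is closed for every $n$. Compactness in norm is restrictive: it already fails on $[0,1]$ with two actions whose transition probabilities are everywhere a fixed distance apart.

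Later work uses compactness of the actions in each state, together with recurrence conditions that are uniform over the strategies. For a countable state space, multichain problems are treated by Zijm [15], Dekker and Hordijk [3], [4] and Dekker, Hordijk and Spieksma [5]; continuity of the number of ergodic sets appears there as a hypothesis. On a Borel space, Yushkevich [14] and Hordijk and Yushkevich [9], [10] obtain Blackwell optimal strategies. They need transition densities, and a simultaneous Doeblin condition or uniform geometric ergodicity with a single ergodic set. Bias optimality under uniform geometric ergodicity is treated by Hernández-Lerma and Lasserre [8].

In this paper the state space is an arbitrary measurable space, the action sets are compact, and the costs are continuous in the action and bounded by a weight function. We assume that the transitions are setwise continuous in the action (in a weighted sense), and that each strategy separately has a quasi-compact, power bounded transition operator. Theorem 11 states that the following are then equivalent:

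- every $A_n$ is closed under pointwise convergence of sequences of strategies;
- for every cost function there is a sensitive optimal strategy;
- for every cost function there is a strategy that is Blackwell optimal among all randomized, history dependent policies.

So Wijngaard's closedness condition is necessary as well as sufficient, while compactness in norm and the bound on the number of ergodic sets can be dropped. Several ergodic sets and periodicity are allowed. No densities and no uniformity of the recurrence are assumed. In fact the bias need not be bounded over the strategies, as an example in section 2 shows, so arguments based on its continuity are not available.

## 1. Preliminaries

Let $(V,\Sigma)$ be a measurable space and $w:V\to[1,\infty)$ a measurable function. Let $B$ be the Banach space of real measurable functions with $\|f\|:=\sup|f|/w<\infty$. All subsets of $V$ considered are measurable. For a measure $\lambda$, the integral of $f$ is written $\lambda(f)$ and the total variation $\|\lambda\|_1$.

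The actions lie in a complete separable metric space $(Y,\rho)$ with $\rho\le1$. In state $u$ a nonempty compact set $K(u)\subset Y$ is available, and $u\mapsto\rho(a,K(u))$ is measurable for each $a\in Y$. A *strategy* is a measurable map $\alpha$ with $\alpha(u)\in K(u)$ for all $u$. The set of strategies is $A$. Convergence in $A$ is pointwise, and a subset of $A$ is called closed if it is sequentially closed.

A *cost function* is a measurable function $e(u,a)$, $a\in K(u)$, which is continuous in $a$ and has $\|e\|:=\sup|e(u,a)|/w(u)<\infty$. Elements of $B$ count as cost functions. We put $e_\alpha(u):=e(u,\alpha(u))$, and write $\min e$ and $\max e$ for the extrema over $K(u)$, as functions of $u$. Given a transition probability $p(u,a,\cdot)$, define
$$Pf(u,a):=\int f(x)\,p(u,a,dx),\qquad P_\alpha f:=(Pf)_\alpha,\qquad Mf:=\max Pf .$$
The following is assumed throughout.

**I.** $Pf$ is a cost function for every $f\in B$.

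**II.** For each $\alpha\in A$, some power of $P_\alpha$ has distance less than one from a compact operator on $B$, and $\sup_t\|P_\alpha^t\|<\infty$.

For $w=1$, I is setwise continuity and II is the Doeblin condition for each strategy.

If continuous functions on a compact set decrease, their maxima decrease to the maximum of the limit. Hence $Mf_j\downarrow Mf$ if $f_j\downarrow f$ with $f_j,f\in B$. Also, for cost functions $e$ and $D$ with $\min D=0$,
$$\min(e+LD)\ \uparrow\ \min_{\{a:\,D(\cdot,a)=0\}}e\qquad(L\to\infty).\tag{1}$$

By the selection theorems of Kuratowski–Ryll-Nardzewski and Castaing [1, section 18.3], there are strategies $\sigma_1,\sigma_2,\dots$ whose values are dense in every $K(u)$. Hence $\min e\in B$. A *subproblem* is given by sets $K'(u)\subset K(u)$ with the properties required of $K$; it inherits I and II. The minimizers of a cost function form a subproblem, by (1) applied to $\rho(a_0,\cdot)$. In particular some strategy attains the minimum in every state. The intersection of a decreasing sequence of subproblems is again a subproblem.

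By II and the uniform ergodic theorem [7, VIII.8], the means $P_\alpha^{(T)}:=\frac1T\sum_{t<T}P_\alpha^t$ converge in norm to a projection $\Pi_\alpha$ of finite rank, and $I-P_\alpha+\Pi_\alpha$ is invertible. The ergodic decomposition [13], applied to the Markov kernel $\Pi_\alpha$, gives
$$\Pi_\alpha(u,\cdot)=\sum_{i=1}^{\nu(\alpha)}\varphi_i(u)\,\pi_i .$$
Here the $\pi_i$ are mutually singular invariant probabilities with $\pi_i(w)<\infty$, the *ergodic measures*. Every invariant probability is a mixture of them. Further $\varphi_i\ge0$, $\sum\varphi_i=1$, $P_\alpha\varphi_i=\varphi_i$ and $\pi_i(\varphi_i)=1$. We call $H_i:=\{\varphi_i=1\}$ the *domain* of $\pi_i$. The number of ergodic sets is $\nu(\alpha)$, and $A_n:=\{\alpha:\nu(\alpha)=n\}$.

Put $Z_\alpha:=(I-P_\alpha+\Pi_\alpha)^{-1}-\Pi_\alpha$. Then $Z_\alpha(I-P_\alpha)=(I-P_\alpha)Z_\alpha=I-\Pi_\alpha$ and $Z_\alpha\Pi_\alpha=\Pi_\alpha Z_\alpha=0$. Taking Cesàro means of the partial sums shows that
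$$\sum_{t\ge0}P_\alpha^tf=Z_\alpha f\qquad\text{if } f\in B,\ f\ge0,\ \Pi_\alpha f=0.\tag{2}$$

For a cost function $c$, the *average costs* are $g_\alpha:=\Pi_\alpha c_\alpha$ and the *bias* is $v_\alpha:=Z_\alpha c_\alpha$. A strategy $\alpha$ is *average optimal* if $g_\alpha\le g_\gamma$ on $V$ for all $\gamma\in A$. It is *sensitive optimal* if in addition $v_\alpha\le v_\gamma$ on $V$ for all average optimal $\gamma$.

A *policy* $R$ may randomize and use the whole history. It generates states $X_t$ and actions $a_t$, with discounted costs $v_R^\beta(x):=E_x^R\sum_t\beta^tc(X_t,a_t)$; these are finite by lemma 2 below. As in [3], [10], a strategy $\alpha$ is *Blackwell optimal* if for every $x$ and $R$ there is a $\beta_0<1$ such that $v^\beta_\alpha(x)\le v_R^\beta(x)$ for $\beta_0<\beta<1$. For $\beta=1/(1+r)$ and small $r>0$,
$$\beta v_\gamma^\beta=g_\gamma/r+Z_\gamma(I+rZ_\gamma)^{-1}c_\gamma=g_\gamma/r+v_\gamma+O(r).$$
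So a Blackwell optimal strategy is sensitive optimal.

A set $S$ is *closed under* $\alpha$ if $P_\alpha(u,S)=1$ for all $u\in S$; domains are examples. It is *reachable* from $u$ if $P_\alpha^t(u,S)>0$ for some $t\ge0$. The probability of leaving a set $F$ defines the cost function
$$e^F(u,a):=1_F(u)\,p(u,a,F^c).$$

**Lemma 1.**

i. Let $S\subset V$. Either some strategy makes $S$ reachable from every state, whatever its values on $S$, or $S^c$ contains a nonempty set $W$ with $e^W=0$.

ii. Let $\pi$ be invariant for $\alpha$ and let $P_\alpha(u,S)=1$ for $\pi$-almost all $u\in S$. Then the restrictions of $\pi$ to $S$ and to $S^c$ are invariant, and $S$ is unreachable from $\pi$-almost all points of $S^c$.

iii. Let $H$ be a domain of $\alpha$ and let $\gamma=\alpha$ outside $H$. If no invariant probability of $\gamma$ is concentrated on $H$, then $\Pi_\gamma1_H=0$ and $\nu(\gamma)=\nu(\alpha)-1$.

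*Proof.* i. Put $S_0:=S$ and $S_{j+1}:=S_j\cup\{M1_{S_j}>0\}$. The complement $W$ of $\bigcup S_j$ has $e^W=0$. If it is empty, use a maximizer of $P1_{S_j}$ on $S_{j+1}\setminus S_j$.

ii. We have $P_\alpha1_S\ge1_S$ $\pi$-almost everywhere, with equal integrals. So $P_\alpha^t1_S=1_S$ $\pi$-almost everywhere for all $t$, and both statements follow.

iii. The union $H'$ of the other domains of $\alpha$ is closed under $\gamma$. From every $u\notin H$ it is reachable under $\alpha$. Since $H$ is closed under $\alpha$, this happens without a visit to $H$, so $H'$ is also reachable from $u$ under $\gamma$. By ii, an invariant probability of $\gamma$ is concentrated on $H\cup H'$, and its restriction to $H$ is invariant, hence zero. Thus the invariant probabilities of $\gamma$ are those of $\alpha$ that are concentrated on $H'$. □

## 2. Simultaneous recurrence and the number of ergodic sets

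Assumption II concerns one strategy at a time. Because countably many strategies can be pasted together, it nevertheless implies a simultaneous condition.

**Lemma 2.** There are a probability $\mu$ on $V$, a constant $b\ge1$ and an integer $N_0$ with the following properties.

i. If $f\in B$, $f\ge0$, vanishes $\mu$-almost everywhere, then so does $Mf$.

ii. $M^tw\le bw$ for all $t$, $M^{N_0}w\le b+w/2$, and $\pi(w)\le b$ for every invariant probability $\pi$ of every strategy. There is an $f\in B$ with $Mf\le f-w$ on $\{w>b\}$.

iii. For each $\varepsilon>0$ there are $\delta>0$ and $N$ such that $M^t(1_Ew)\le\varepsilon w$ whenever $t\ge N$ and $\mu(E)\le\delta$.

*Proof.* Put $f_{\alpha,E}:=\sum_{t\ge0}(1_EP_\alpha)^t(1_Ew)$. This function depends only on the values of $\alpha$ on $E$.

*Step 1. For fixed $\alpha$ and disjoint sets $F_1,F_2,\dots$ we have $\limsup_n\|f_{\alpha,F_n}\|<\infty$.*

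Let $\kappa:=\sup_t\|P_\alpha^t\|$ and choose $T$ with $\|P_\alpha^{(T)}-\Pi_\alpha\|\le1/(4\kappa)$. For $F=F_n$ with $n$ large, $\Pi_\alpha(1_Fw)\le1/(4\kappa)$. The functions $q_t:=(1_FP_\alpha)^t(1_Fw)$ satisfy $q_t\le\kappa q_0$. Hence $q_T\le\kappa q_t\le\kappa P_\alpha^t(1_Fw)$ for $t<T$. Averaging over $t$ gives $q_T\le q_0/2$, so $f_{\alpha,F}\le2T\kappa w$.

*Step 2. There are a probability $\mu_0$ and constants $\delta_0>0$, $C>1$ such that $f_{\alpha,E}\le Cw$ for all $\alpha$ whenever $\mu_0(E)\le\delta_0$.*

Suppose not. We choose $E_n,\alpha_n,x_n,T_n$ recursively, and with them the finite measures
$$m_n(G):=E_{x_n}^{\alpha_n}\sum_{s\le t<T_n}1_G(X_s)w(X_t).$$
Apply the supposition with $\mu_0$ proportional to $m_1+\dots+m_{n-1}$ (arbitrary if $n=1$). It allows us to have $m_i(E_n)\le2^{-n}$ for $i<n$, while the first $T_n$ terms of $f_{\alpha_n,E_n}(x_n)$ add up to more than $nw(x_n)$.

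The sets $F_n:=E_n\setminus\bigcup_{j>n}E_j$ are disjoint. Let $\alpha$ be a strategy equal to $\alpha_n$ on $F_n$ for every $n$. Then
$$f_{\alpha,F_n}(x_n)\ge nw(x_n)-\sum_{j>n}m_n(E_j)\ge(n-1)w(x_n),$$
contrary to step 1.

*Step 3.* Let $\mu_0(E)\le\delta_0$. Given $\alpha$, let $\gamma$ maximize $Pf_{\alpha,E}$. The iterates of the map $f\mapsto1_E(w+P_\gamma f)$, started at $f_{\alpha,E}$, increase to $f_{\gamma,E}$. So
$$f_{\gamma,E}\ge1_E(w+Mf_{\alpha,E})\ge f_{\alpha,E}.$$
Repeating this improvement and passing to the monotone limit gives a function $f_E\ge0$ with
$$1_E(w+Mf_E)\le f_E\le C1_Ew .\tag{3}$$
Hence $1_EMf_E\le\theta f_E$ with $\theta:=1-1/C$, and
$$(1_EM)^t(1_Ew)\le C\theta^tw.\tag{4}$$

*Step 4.* Put $Q:=\sum_{j\ge1}2^{-j}P_{\sigma_j}$ and $\mu:=\sum_{t\ge0}2^{-t-1}\mu_0Q^t$. Then $\mu_0\le2\mu$ and $\mu Q\le2\mu$. Since $Mf=\sup_jP_{\sigma_j}f$, i follows.

Let $0<\varepsilon<1$, choose $N$ with $C\theta^N\le\varepsilon$, and put
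$$G(E):=\{\max_{0\le s\le N}M^s(1_Ew)>\varepsilon\}.$$
Then $\mu(G(E))\to0$ as $\mu(E)\to0$. Indeed, if $\mu(E_j)\le2^{-j}$, the sets $E_j':=\bigcup_{i\ge j}E_i$ decrease to a null set, so $M^s(1_{E_j'}w)\downarrow0$ almost everywhere by i.

With $G=G(E)$, induction on $s\le N$ gives $M^s(1_Ew)\le\varepsilon+(1_GM)^s(1_Gw)$. If $\mu(E)$ is small enough, (4) applies to $G$, and so
$$M^N(1_Ew)\le2\varepsilon w.\tag{5}$$

Take $\varepsilon=1/4$ and $E=\{w>r\}$ with $r$ large. This gives $M^{N_0}w\le r+w/2$ for some $N_0$. Hence $M^{jN_0}w\le2r+2^{-j}w$, and $\pi(w)\le2r$ for invariant $\pi$. Together with I and (3) this proves ii for $b$ large enough. Finally, (5) and $M^tw\le bw$ give iii. □

By iii, all invariant probabilities are absolutely continuous with respect to $\mu$. So strategies that agree $\mu$-almost everywhere have the same invariant probabilities. Also by iii, the $\mu$-measures of domains are bounded away from zero, so $\nu$ is bounded on $A$.

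From now on "almost everywhere" (a.e.) refers to $\mu$ unless another measure is named. By i and induction on the powers of $P_\alpha$,
$$e^F_\alpha=0\ \text{a.e.}\quad\Longrightarrow\quad\Pi_\alpha(u,F)=1\ \text{ for almost all }u\in F.\tag{6}$$
If moreover $\mu(F)>0$, then $\alpha$ has an ergodic measure concentrated on $F$.

Call a sequence of probabilities $\lambda_n$ *regular* if $\sup\lambda_n(w)<\infty$ and if $\mu(E_n)\to0$ implies $\lambda_n(1_{E_n}w)\to0$. We write $\lambda_n\to\lambda$ if $\lambda_n(f)\to\lambda(f)$ for all $f\in B$.

**Lemma 3.**

i. Let $\lambda_n$ be invariant for $\alpha_n$, or let $\lambda_n=P_{\alpha_n}^{(T_n)}(x_n,\cdot)$ with $T_n\to\infty$ and $w(x_n)$ bounded. Then $\{\lambda_n\}$ is regular and $\|\lambda_nP_{\alpha_n}-\lambda_n\|_1\to0$.

ii. If $\{\lambda_n\}$ is regular, and $\{f_n\}$ is bounded in $B$ and tends to zero in $\mu$-measure, then $\lambda_n(f_n)\to0$.

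iii. A regular sequence has a subsequence converging to a probability $\lambda\ll\mu$.

*Proof.* Part i follows from lemma 2 ii and iii. For ii use $|f_n|\le\varepsilon+\|f_n\|1_{\{|f_n|>\varepsilon\}}w$. For iii, the $\mu$-singular parts of the measures $w\,d\lambda_n$ have mass tending to zero, and the densities of the remaining parts are uniformly integrable. By the Dunford–Pettis theorem a subsequence of these densities converges weakly in $L^1(\mu)$. □

We shall work with the following condition, which is inherited by subproblems.

**(C)** If $\alpha_n\to\alpha$, then $\nu(\alpha_n)\ge\nu(\alpha)$ for all large $n$.

It says that $A_1\cup\dots\cup A_k$ is closed for every $k$, so it holds if all $A_k$ are closed. Let $U$ be the union of a maximal disjoint family $U_1,U_2,\dots$ of atoms of $\mu$. Then $\mu$ is nonatomic on $U^c$. The next lemma shows that under (C) only the atoms matter.

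**Lemma 4.** Assume (C). If $\alpha_n\to\alpha$ a.e. on $U$, then $\nu(\alpha_n)=\nu(\alpha)$ for all large $n$. In particular every $A_k$ is closed.

*Proof.* Let $k=\nu(\alpha)$ and let $\pi_1,\dots,\pi_k$ be the ergodic measures of $\alpha$.

First suppose that $\mu\{\alpha_n\ne\alpha\}\to0$. Every subsequence has a further subsequence which converges to $\alpha$ after a change on a null set. So (C) gives $\nu(\alpha_n)\ge k$ for large $n$.

Assume that $\nu(\alpha_n)>k$ along a subsequence. Then $\alpha_n$ has distinct ergodic measures $\lambda_n,\lambda_n'$ such that $\lambda_n\Pi_\alpha$ and $\lambda_n'\Pi_\alpha$ give weight at least $1/k$ to the same $\pi_i$. Thus
$$\|\lambda_n\Pi_\alpha-\lambda_n'\Pi_\alpha\|_1\le2-2/k,\qquad\|\lambda_n-\lambda_n'\|_1=2 .$$
But for every $T$,
$$\|\lambda_n-\lambda_n\Pi_\alpha\|_1\le2T\lambda_n\{\alpha_n\ne\alpha\}+b\|P_\alpha^{(T)}-\Pi_\alpha\| .$$
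By regularity the left side tends to zero, and the same holds for $\lambda_n'$. This is a contradiction.

So $\nu$ is continuous for the pseudometric $\mu\{\alpha\neq\gamma\}$. By nonatomicity there are increasing sets $G_s\subset U^c$, $0\le s\le1$, with $G_0=\emptyset$, $G_1=U^c$ and $\mu(G_s)=s\mu(U^c)$. Switching from one strategy to another on $G_s$ gives a continuous path, along which $\nu$ is constant. Hence $\nu(\alpha)$ does not depend on the values of $\alpha$ on $U^c$.

In the general case we may therefore assume that $\alpha_n=\alpha$ on $U^c$ and that $\alpha_n\to\alpha$ everywhere. Again $\nu(\alpha_n)\ge k$ for large $n$. If $\nu(\alpha_n)>k$ along a subsequence, choose $k+1$ ergodic measures of $\alpha_n$ and a further subsequence along which they all converge. Since $P_{\alpha_n}1_E\to P_\alpha1_E$ pointwise, the limits are invariant for $\alpha$ by lemma 3 ii.

Two of the limits, say those of $\lambda_n$ and $\lambda_n'$, give positive weight to the same $\pi_i$. So any set of positive $\pi_i$-measure has positive $\lambda_n$- and $\lambda'_n$-measure for large $n$. If $\pi_i(U_j)>0$ for some $j$, this contradicts the mutual singularity of $\lambda_n$ and $\lambda_n'$.

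Otherwise $\pi_i(U)=0$. Then $\pi_i$ is invariant for $\alpha_n$. It is also ergodic for $\alpha_n$, because any $\alpha_n$-invariant probability that is absolutely continuous with respect to $\pi_i$ is $\alpha$-invariant and so equals $\pi_i$. For large $n$ both $\lambda_n$ and $\lambda_n'$ charge $\{d\pi_i/d\mu>0\}$, so neither is singular to $\pi_i$. Hence $\lambda_n=\pi_i=\lambda_n'$, again a contradiction. □

In [12] closedness of the $A_n$ is used to make the bias continuous in the strategy. Under I and II this conclusion fails.

*Example.* Let $V=[0,1)$, $w=1$ and $K(u)=\{0\}\cup\{\pm1/n:n\ge2\}$, and let $r_n$ be the $n$-th Rademacher function. Put
$$p(u,0,dx)=dx,\qquad p(u,\pm1/n,dx)=\bigl(1\pm(1-1/n)r_n(x)\bigr)dx,\qquad c(u,a)=\operatorname{sgn}(a)\sqrt{|a|}.$$
Assumption I holds since $r_n\to0$ weakly. The densities lie in $(0,2]$, so II holds and $A=A_1$. The strategies $\alpha_n:=r_n/n$ converge uniformly to $0$. However, $P_{\alpha_n}r_n=(1-1/n)r_n$, $g_{\alpha_n}=0$ and $v_{\alpha_n}=\sqrt n\,r_n$. So the bias is unbounded on $A$, and the processes are not uniformly geometrically ergodic for any weight function.

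A sequence of strategies need not have a convergent subsequence either. The next lemma takes the place of both compactness and continuity.

**Lemma 5.** Assume (C). Let $\alpha_n\in A$, let $\lambda_n\to\lambda$ be a regular sequence, and let $e\ge0$ be a cost function with $\lambda_n(e_{\alpha_n})\to0$. Then there are a strategy $\alpha$ with $\lambda(e_\alpha)=0$ and a subsequence along which every domain $H$ of $\alpha$ contains a nonempty set $W_n$ that is closed under both $\alpha$ and $\alpha_n$.

*Proof.* A strategy is a.e. constant on each atom, and the $K(u)$ are compact. By a diagonal argument we may assume that $\alpha_n$ converges a.e. on $U$. Let $\alpha(u)$ be the limit wherever it exists, and a minimizer of $e$ elsewhere. Then $(e_\alpha-e_{\alpha_n})^+\to0$ pointwise, so $\lambda(e_\alpha)=0$ by lemma 3 ii.

Apply lemma 1 i to $S=H^c$ in the subproblem with action sets $\{\alpha(u),\alpha_n(u)\}$. If there is no set $W_n$, this subproblem has a strategy $\gamma_n$, equal to $\alpha$ outside $H$, under which $H^c$ is reachable from every state. No invariant probability of $\gamma_n$ is then concentrated on $H$, so $\nu(\gamma_n)=\nu(\alpha)-1$ by lemma 1 iii. Such $\gamma_n$ converge to $\alpha$ a.e. on $U$. By lemma 4 this case occurs for only finitely many $n$. □

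## 3. Existence of sensitive optimal strategies

Condition (C) is assumed in this section. Lemma 5 is used twice: to solve an optimality inequality, and to replace a minimizing sequence by a single strategy.

**Lemma 6.** Let $c$ be a cost function with $\Pi_\alpha c_\alpha\ge0$ for all $\alpha\in A$. Then there is an $h\in B$ with $c+Ph-h\ge0$.

*Proof.* Let $f$ be as in lemma 2 ii. Adding $\|c\|(Pf-f)$ to $c$ changes neither the hypothesis nor the conclusion. So we may assume that $c(u,\cdot)\le0$ when $w(u)>b$.

For $0<\beta<1$ let $z_\beta\in B$ solve
$$z=\min\{0,\ \min(c+\beta Pz)\}.$$
It exists because a power of the right-hand side is a contraction, by $M^tw\le bw$. If $\|z_{\beta_n}\|$ is bounded for some sequence $\beta_n\uparrow1$, then $h:=\limsup z_{\beta_n}$ has the required property by Fatou's lemma.

Suppose instead that $z_n:=z_{\beta_n}$ has $\|z_n\|\to\infty$, with $\beta_n\uparrow1$. Let $\alpha_n$ minimize $c+\beta_nPz_n$. Then
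$$z_n=c_{\alpha_n}+\beta_nP_{\alpha_n}z_n\qquad\text{on }\{z_n<0\}\cup\{w>b\}.\tag{7}$$
The functions $y_n:=-z_n/\|z_n\|$ satisfy $0\le y_n\le w$ and
$$My_n\le y_n+\varepsilon_nw,\qquad y_n\le P_{\alpha_n}y_n+\varepsilon_nw,\tag{8}$$
where $\varepsilon_n:=\|c\|/\|z_n\|+(1-\beta_n)b\to0$.

Choose $x_n$ with $y_n(x_n)\ge\frac34w(x_n)$. By (8), $y_n\le P_{\alpha_n}^ty_n+tb\varepsilon_nw$. For $t=N_0$ this shows, by lemma 2 ii, that $w(x_n)$ is bounded. Take $T_n\to\infty$ with $T_n\varepsilon_n\to0$ and put $\lambda_n:=P_{\alpha_n}^{(T_n)}(x_n,\cdot)$. Then $\liminf\lambda_n(y_n)\ge\frac34$.

Pass to a subsequence such that $\lambda_n\to\lambda$ and $y_n/w\to y/w$ weakly in $L^2(\mu)$, where $0\le y\le w$. Then $m(y_n)\to m(y)$ for every measure $m\ll\mu$ with $m(w)<\infty$. This applies also to $mP_\gamma$, by lemma 2 i. So (8) gives $P_\gamma y\le y$ a.e. for every $\gamma$, and hence $My\le y$ a.e.

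Let $O:=\{y=0\}$. Then $M1_{O^c}=0$ a.e. on $O$, and $1_Oy_n\to0$ in $\mu$-measure. Thus $\lambda_n(1_Oy_n)\to0$, and $\lambda(O^c)>0$ follows. Put $F:=\{d\lambda/d\mu>0\}\setminus O$. Since $\lambda_n(F)-\lambda_nP_{\alpha_n}(F)\to0$,
$$\lambda_n(e^F_{\alpha_n})=\lambda_n(1_{F^c}P_{\alpha_n}1_F)+o(1)\le\lambda(1_{F^c}M1_F)+o(1)=o(1).$$
Let $\alpha$ be given by lemma 5 for $e=e^F$. Then $e^F_\alpha=0$ a.e., so by (6) $\alpha$ has an ergodic measure $\pi$ concentrated on $F$. In particular $\pi(y)>0$. Let $W_n$ be the sets of lemma 5 in the domain of $\pi$.

Being closed under $\alpha_n$, the set $W_n$ carries an invariant probability $\pi_n$ of $\alpha_n$. It has $\pi_n\{w\le b\}>0$, since $\pi_n(w)\le b$. If $z_n$ were negative on all of $W_n\cap\{w\le b\}$, then (7) would give
$$0>(1-\beta_n)\pi_n(z_n)=\pi_n(c_{\alpha_n})\ge0 .$$
So there is a point $u_n\in W_n$ with $w(u_n)\le b$ and $y_n(u_n)=0$. By (8), for every $T$,
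$$\pi(y_n)=\Pi_\alpha y_n(u_n)\le b\bigl(Tb\varepsilon_n+\|P_\alpha^{(T)}-\Pi_\alpha\|\bigr).$$
Hence $\pi(y)=\lim\pi(y_n)=0$, a contradiction. □

**Lemma 7.** Let $D,\psi\ge0$ be cost functions with $\min D=0$. Suppose there are strategies $\alpha_n$ such that, pointwise,
$$\sum_{t\ge0}P_{\alpha_n}^tD_{\alpha_n}\to0\qquad\text{and}\qquad\Pi_{\alpha_n}\psi_{\alpha_n}\to0 .$$
Then there is a strategy $\gamma$ with $D_\gamma=0$ and $\Pi_\gamma\psi_\gamma=0$.

*Proof.* Let $s\in B$, $s\ge0$, solve $s=\min(\psi+D+\frac12Ps)$, and let $\sigma$ attain the minimum. The set $S:=\{s=0\}$ is closed under $\sigma$, and $\psi_\sigma=D_\sigma=0$ on $S$. We have $\Pi_{\alpha_n}s\le2\Pi_{\alpha_n}(\psi_{\alpha_n}+D_{\alpha_n})$, and $\Pi_{\alpha_n}D_{\alpha_n}$ vanishes wherever the series above is finite. Hence $\Pi_{\alpha_n}s\to0$ pointwise.

Apply lemma 1 i to $S$ in the subproblem $\{D=0\}$. In the first case there is a strategy $\gamma$ with $D_\gamma=0$, equal to $\sigma$ on $S$, under which $S$ is reachable from every state. By lemma 1 ii its invariant probabilities are concentrated on $S$, and we are done.

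It remains to exclude a nonempty set $W\subset S^c$ such that $e^W=0$ wherever $D=0$. Fix $x\in W$. By (1), $q_L:=\max(e^W-LD)\downarrow0$ as $L\to\infty$. Moreover
$$P_{\alpha_n}^t(x,W^c)\le\sum_{j<t}P^j_{\alpha_n}e^W_{\alpha_n}(x)\le\sum_{j<t}M^jq_L(x)+L\sum_{j\ge0}P_{\alpha_n}^jD_{\alpha_n}(x).$$
Letting first $n$ and then $L$ tend to infinity shows that $P_{\alpha_n}^t(x,W)\to1$ for each $t$. So if $T_n\to\infty$ slowly enough, $\lambda_n:=P_{\alpha_n}^{(T_n)}(x,\cdot)$ satisfies $\lambda_n(W)\to1$.

Put $\lambda_n':=\lambda_n\Pi_{\alpha_n}=\Pi_{\alpha_n}(x,\cdot)$. Along a subsequence, $\lambda_n\to\lambda$ and $\lambda_n'\to\lambda'$, with $\lambda(W)=1$ and $\lambda'(s)=0$. The sets
$$F:=W\cap\{d\lambda/d\mu>0\},\qquad F':=S\cap\{d\lambda'/d\mu>0\}$$
are disjoint, and $\lambda(F)=\lambda'(F')=1$. Let $e:=e^F+e^{F'}$. Then
$$\lambda_n(e_{\alpha_n})\le\lambda_nP_{\alpha_n}(F^c)+\lambda_n(F')\to0,$$
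and in the same way $\lambda_n'(e_{\alpha_n})\to0$. Lemma 5, applied to $(\lambda_n+\lambda_n')/2$, gives a strategy $\alpha$ with $e_\alpha=0$ a.e.

By (6), $\alpha$ has an ergodic measure $\pi$ concentrated on $F$. Let $\varphi$ be its coefficient in $\Pi_\alpha$. Again by (6), $\varphi\le\Pi_\alpha1_F=0$ a.e. on $F'$. Hence $\lambda'(\varphi)=0$.

On the other hand, let $W_n\subset\{\varphi=1\}$ be the sets of lemma 5. As $W_n$ is nonempty and closed under $\alpha$, we have $\pi(W_n)=1$. So $G:=F\cap\bigcap_nW_n$ has $\pi(G)=1$. Therefore $\mu(G)>0$ and $\lambda(G)>0$. As $W_n$ is closed under $\alpha_n$, we have $\Pi_{\alpha_n}\varphi=1$ on $G$. Thus
$$\lambda'(\varphi)=\lim\lambda_n(\Pi_{\alpha_n}\varphi)\ge\lambda(G)>0,$$
a contradiction. □

The average costs and the bias can now be minimized by one argument. Its pasting step is a version of [12, lemma 1].

**Lemma 8.** Let $d\ge0$ and $f$ be cost functions such that $A^0:=\{\alpha:\Pi_\alpha d_\alpha=0\}$ is nonempty. For $\alpha\in A^0$ put
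$$J_\alpha:=\sum_{t\ge0}P_\alpha^td_\alpha+\Pi_\alpha f_\alpha .$$
Then some $\alpha\in A^0$ minimizes $J_\alpha$ in all states simultaneously, and the minimum $J$ satisfies $J=\min(d+PJ)$.

*Proof.* By (2), $J_\alpha\in B$. Further $J_\alpha\ge-b\|f\|$, $J_\alpha=d_\alpha+P_\alpha J_\alpha$ and $\Pi_\alpha J_\alpha=\Pi_\alpha f_\alpha$. Write $\Gamma y:=\min(d+Py)$.

Suppose that $y\in B$ and $d_\gamma+P_\gamma y\le y$. Applying $\Pi_\gamma$ shows that $\gamma\in A^0$, and that equality holds $\pi$-a.e. for every invariant probability $\pi$ of $\gamma$. If also $\pi(f_\gamma)=\pi(y)$ for all these $\pi$, then iterating the inequality and taking Cesàro means gives
$$J_\gamma\le d_\gamma+P_\gamma y\le y.\tag{9}$$
We use this in two ways.

First let $\alpha\in A^0$ and $y=J_\alpha$. Let $\gamma$ equal $\alpha$ on $\{\Gamma y=y\}$ and minimize $d+Py$ elsewhere. Then $d_\gamma+P_\gamma y=\Gamma y\le y$. An invariant probability $\pi$ of $\gamma$ is concentrated on $\{\Gamma y=y\}$. So it is invariant for $\alpha$, and $\pi(f_\gamma)=\pi(f_\alpha)=\pi(y)$. By (9), $J_\gamma\le\Gamma J_\alpha$.

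Next let $\alpha,\alpha'\in A^0$, $y=\min\{J_\alpha,J_{\alpha'}\}$ and $G=\{y=J_\alpha\}$. Let $\gamma$ equal $\alpha$ on $G$ and $\alpha'$ on $G^c$. Then $d_\gamma+P_\gamma y\le y$. If $\pi$ is invariant for $\gamma$, equality $\pi$-a.e. gives $P_\alpha y=P_\alpha J_\alpha$, that is $P_\gamma(\cdot,G)=1$, $\pi$-a.e. on $G$. By lemma 1 ii the restrictions of $\pi$ to $G$ and $G^c$ are invariant for $\alpha$ and $\alpha'$ respectively. So $\pi(f_\gamma)=\pi(y)$, and $J_\gamma\le\min\{J_\alpha,J_{\alpha'}\}$.

Choose $\gamma_1,\gamma_2,\dots\in A^0$ such that $\inf_nJ_{\gamma_n}$ is the $\mu$-essential infimum of the $J_\alpha$. By the two constructions there are $\alpha_n\in A^0$ with
$$J_{\alpha_{n+1}}\le\min\{\Gamma J_{\alpha_n},J_{\gamma_n}\}\le J_{\alpha_n}.$$
The pointwise limit $J\in B$ satisfies $J=\Gamma J$, and $J\le J_\alpha$ a.e. for each $\alpha\in A^0$.

Put $D:=d+PJ-J$, so that $\min D=0$. For $\alpha\in A^0$ we have $\Pi_\alpha D_\alpha=0$, and (2) gives
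$$J_\alpha-J=\sum_{t\ge0}P_\alpha^tD_\alpha+\Pi_\alpha(f_\alpha-J).\tag{10}$$
The last term equals $\Pi_\alpha(J_\alpha-J)$. It is nonnegative everywhere, because invariant probabilities are absolutely continuous with respect to $\mu$. Hence $J\le J_\alpha$ everywhere, and both terms on the right of (10) tend to zero along $\alpha_n$.

All strategies of the subproblem $\{D=0\}$ belong to $A^0$. By lemma 6, applied to this subproblem, there is an $h\in B$ such that $\psi:=f-J+Ph-h$ is nonnegative wherever $D=0$. Since $\Pi_{\alpha_n}D_{\alpha_n}=0$,
$$\Pi_{\alpha_n}|\psi_{\alpha_n}|=\Pi_{\alpha_n}\psi_{\alpha_n}=\Pi_{\alpha_n}(f_{\alpha_n}-J)\to0 .$$
Lemma 7 gives a strategy $\gamma$ with $D_\gamma=0$ and $\Pi_\gamma|\psi_\gamma|=0$. By (10), $J_\gamma=J$. □

**Theorem 9.** Assume I, II and (C), and let $c$ be a cost function. Then a sensitive optimal strategy exists. Its average costs $g$ and bias $v$ satisfy
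$$g=\min_KPg,\qquad g+v=\min_{K'}(c+Pv),$$
where $K'$ consists of the minimizers in the first equation. If $K''$ consists of the minimizers in the second, then the subproblem $K''$ with cost function $-v$ has minimal average costs zero.

*Proof.* Lemma 8 with $d=0$ and $f=c$ gives an average optimal strategy and the first equation. Every average optimal strategy belongs to $K'$.

For $\alpha$ in $K'$ we have $\Pi_\alpha g=g$, so $\Pi_\alpha(c_\alpha-g)=g_\alpha-g\ge0$. By lemma 6 there is an $h\in B$ with $d:=c-g+Ph-h\ge0$ on $K'$. Apply lemma 8 to the subproblem $K'$ with this $d$ and with $f=-h$. The set $A^0$ is exactly the set of average optimal strategies. For these, by (2),
$$v_\alpha=Z_\alpha(d_\alpha+g+h-P_\alpha h)=h+J_\alpha .$$
So a sensitive optimal strategy exists, and $v=h+J$ satisfies the second equation.

A strategy $\gamma$ in $K''$ has $g_\gamma=g$ and $v_\gamma=v-\Pi_\gamma v$. Since $v_\gamma\ge v$, we get $\Pi_\gamma(-v)\ge0$. A sensitive optimal strategy belongs to $K''$ and gives equality. □

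## 4. Existence of Blackwell optimal strategies

The last statement of theorem 9 allows the theorem to be iterated. The resulting nested equations are those of Veinott [11] and Dekker and Hordijk [3]; for the passage from one order to an average cost problem at the next, compare Denardo [6]. That such equations give optimality among all policies was shown, for problems with densities, in [10].

**Theorem 10.** Assume I, II and (C). Then for every cost function $c$ there is a Blackwell optimal strategy.

*Proof.* With the notation of theorem 9, put $y_{-2}=0$, $y_{-1}=g$, $y_0=v$ and $K_{-2}=K$, $K_{-1}=K'$, $K_0=K''$. For $k\ge1$ apply theorem 9 to the subproblem $K_{k-1}$ with cost function $-y_{k-1}$. By induction its minimal average costs are zero. Let $y_k$ be its minimal bias and $K_k$ the set of minimizers in its second equation. Define
$$\Delta_k:=1_{\{k=0\}}c+Py_k-y_k-y_{k-1},\qquad k\ge-1 .$$
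Then $\Delta_k$ has minimum zero on $K_{k-1}$, and $K_k$ is the set where this minimum is attained.

Let $\alpha$ be a strategy of the subproblem $\bigcap_kK_k$, so that $(\Delta_k)_\alpha=0$ for all $k$. Applying $\Pi_\alpha$ and $Z_\alpha$ to these equations gives $\Pi_\alpha y_k=0$ and $y_{k+1}=-Z_\alpha y_k$ for $k\ge0$. So $\|y_k\|$ and $\|\Delta_k\|$ grow at most geometrically. For small $r>0$ the series $y^r:=\sum_{k\ge-1}r^ky_k$ converges in $B$, and
$$\sum_{k\ge-1}r^k\Delta_k=c+Py^r-(1+r)y^r .$$

Fix a state $x$ and a policy $R$, write $E$ for $E_x^R$, and put $\beta=1/(1+r)$. We have $Ew(X_t)\le M^tw(x)\le bw(x)$. Summing the last identity along the process therefore gives
$$\beta v_R^\beta(x)-y^r(x)=\sum_{k\ge-1}r^k\ell_k(r),\qquad\ell_k(r):=\sum_{t\ge0}\beta^{t+1}E\Delta_k(X_t,a_t),$$
with $|\ell_k(r)|\le\|\Delta_k\|\,bw(x)/r$. For $R=\alpha$ the right side vanishes, so $y^r=\beta v_\alpha^\beta$.

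If all $\Delta_k(X_t,a_t)$ vanish almost surely, then $v_R^\beta(x)=v^\beta_\alpha(x)$ for small $r$. Otherwise let $k$ be the first index for which this fails at some time $t$. Then almost surely $a_t\in K_{k-1}(X_t)$ for all $t$, and
$$r^{-k}\beta\bigl(v_R^\beta(x)-v_\alpha^\beta(x)\bigr)=\ell_k(r)+r\ell_{k+1}(r)+O(r).\tag{11}$$
As $r\downarrow0$, $\ell_k(r)$ increases to $\ell:=\sum_tE\Delta_k(X_t,a_t)\in(0,\infty]$, while $r\ell_{k+1}(r)$ stays bounded. If $\ell=\infty$, then (11) is positive for small $r$.

If $\ell<\infty$, then $E\Delta_k(X_t,a_t)\to0$. By (1),
$$q_L:=\min_{K_{k-1}}(\Delta_{k+1}+L\Delta_k)\ \uparrow\ 0 .$$
Given $\varepsilon>0$, lemma 2 iii applies to the set $\{|q_L|>\varepsilon\}$ when $L$ is large. Hence
$$\liminf_tE\Delta_{k+1}(X_t,a_t)\ge-\limsup_tM^t|q_L|(x)\ge-\varepsilon\bigl(1+\|q_0\|w(x)\bigr).$$
So the left side is nonnegative. As $r\ell_{k+1}(r)$ is an Abel mean of these expectations, $\liminf_{r\downarrow0}r\ell_{k+1}(r)\ge0$. Again (11) is positive for small $r$. □

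It remains to show that (C) cannot be weakened. The two-state example of [12] exploits a small probability of leaving an ergodic set. A related construction works in every problem in which (C) fails.

**Theorem 11.** Under I and II the following statements are equivalent.

i. $A_n$ is closed for every $n$.

ii. $A_1\cup\dots\cup A_n$ is closed for every $n$.

iii. For every cost function there is a Blackwell optimal strategy.

iv. For every cost function there is a sensitive optimal strategy.

v. For every bounded cost function there is a sensitive optimal strategy.

*Proof.* Statement ii is (C), and it is equivalent to i by lemma 4. It implies iii by theorem 10. The implications from iii to iv and from iv to v are immediate.

Suppose that (C) fails, so that $\alpha_n\to\alpha$ with $\nu(\alpha_n)<\nu(\alpha)$ for all $n$. After passing to a subsequence, there is a domain $H$ of $\alpha$ on which no invariant probability of any $\alpha_n$ is concentrated. Let $\gamma_n$ equal $\alpha_n$ on $H$ and $\alpha$ on $H^c$. Then $\gamma_n\to\alpha$, and $\Pi_{\gamma_n}1_H=0$ by lemma 1 iii.

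Fix $x\in H$. By (2), $\tau_n:=\sum_tP_{\gamma_n}^t(x,H)$ is finite, and $\tau_n\ge1$. Define
$$D(u,a):=\min\Bigl\{\rho(a,\alpha(u)),\ \inf_n\Bigl[\frac1{n\tau_n}+\rho(a,\gamma_n(u))\Bigr]\Bigr\},\qquad c:=D+P1_H-1_H .$$
The function $D$ is Lipschitz in $a$, so $c$ is a bounded cost function. Because $\gamma_n(u)\to\alpha(u)$, $D(u,a)$ vanishes only for $a=\alpha(u)$.

Every strategy has $g_\gamma=\Pi_\gamma D_\gamma\ge0$, and $g_\alpha=0$. For average optimal $\gamma$, (2) gives
$$v_\gamma(x)=\sum_{t\ge0}P_\gamma^tD_\gamma(x)+\Pi_\gamma(x,H)-1 .$$
Since $D_{\gamma_n}\le1_H/(n\tau_n)$, the strategy $\gamma_n$ is average optimal and $v_{\gamma_n}(x)\le1/n-1$.

A sensitive optimal $\gamma$ must therefore have $\sum_tP_\gamma^tD_\gamma(x)=0$ and $\Pi_\gamma(x,H)=0$. By the first equality, the process started in $x$ almost surely uses the actions of $\alpha$ at all times. It then stays in $H$, which contradicts the second equality. So v fails. □

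*Remark.* Theorem 5 of [12] is a special case of the implication from i to iv. Let $Y$ be the compact space of strategies in [12], with transition operators $\tilde P_a$ and costs $\tilde c_a$. Take $w=1$, $K(u)=Y$, $p(u,a,\cdot)=\tilde P_a(u,\cdot)$ and $c(u,a)=\tilde c_a(u)$. Then I holds.

A measurable map $\alpha:V\to Y$ is a uniform limit of maps with finitely many values. By the product property of [12], each of these has the same transitions and costs as an element of $Y$. By compactness and continuity in norm, so has $\alpha$. This gives II, and shows that the two problems contain the same Markov processes with costs.

If $\alpha_j\to\alpha$ pointwise, the corresponding elements of $Y$ have a limit point, whose transition operator is $P_\alpha$. So the closedness assumed in [12] implies i.

Theorem 11 characterizes existence for all cost functions; for one particular cost function an optimal strategy may exist without (C). The threshold $\beta_0$ in theorem 10 may depend on the initial state and on the competing policy. Strategies with infinitely many ergodic sets, which [3] admits on a countable state space, are excluded by II.
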